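\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\algo}{\textsf{Step-Up-LUCB}}
\newcommand{\bestk}{Best-$k$-Arm}
\newcommand{\alg}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\gbig}{G^{\mathsf{large}}}
\newcommand{\gsma}{G^{\mathsf{small}}}
\newcommand{\hbig}{H^{\mathsf{large}}}
\newcommand{\hsma}{H^{\mathsf{small}}}
\newcommand{\htil}{\widetilde H}
\newcommand{\htilbig}{\widetilde H^{\mathsf{large}}}
\newcommand{\htilsma}{\widetilde H^{\mathsf{small}}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Observation}{Observation}[section]
\newtheorem{Fact}{Fact}[section]

\title{Short Proofs of Nearly Instance Optimal Bounds\\ for Top-$k$ Arm Selection}
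\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \bestk{} problem asks for the $k$ arms of highest mean in a stochastic bandit with $n$ arms. Chen, Li and Qiao determined its sample complexity on every instance, up to doubly-logarithmic factors. We give short, self-contained proofs of both halves of their result. The lower bound follows from one coupling and the fact that the last card turned over in a shuffled deck is uniformly distributed. The upper bound is attained by a single LUCB-type loop that has no subroutines and eliminates no arms. It is also slightly stronger than the original: the factor $\ln\ln n$ between the two bounds disappears.
\end{abstract}

\section{INTRODUCTION}

In a pure exploration bandit problem, a learner samples adaptively from several unknown distributions, called arms, until it can answer a question about their means. Its cost is the number of samples. One of the basic questions is which $k$ arms are the best.

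\begin{Definition}[\bestk{}]
An instance consists of $n$ arms and an integer $1\le k<n$. Arm $a$ gives i.i.d.\ $1$-sub-Gaussian rewards with unknown mean $\mu_a\in[0,1/2]$, and the $k$-th largest mean exceeds the $(k+1)$-th. The $k$ arms of highest mean are called \emph{large} and the others \emph{small}. The task is to output the set of large arms.
\end{Definition}

\begin{Definition}[$\delta$-correct Algorithms]
An algorithm is \emph{$\delta$-correct} if, whatever the instance, it stops and outputs the set of large arms with probability at least $1-\delta$.
\end{Definition}

Chen, Li and Qiao~\cite{CLQ17} proved a lower bound that holds on each Gaussian instance, and an upper bound that nearly matches it. We reprove both. The only outside result we use is the maximal inequality for sub-Gaussian sums.

\subsection{Our Results}

\subsubsection{Notations}

\textbf{Ranks and gaps.} We rank the arms on each side, starting from the boundary between the two sides. The large arms are $A_1,\dots,A_k$, with means $\alpha_1\le\dots\le\alpha_k$. The small arms are $B_1,\dots,B_{n-k}$, with means $\beta_1\ge\dots\ge\beta_{n-k}$. Thus $\alpha_1>\beta_1$. The distance from $a$ to the arm of rank $s$ on the other side is
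\[
D_{a,s}=\begin{cases}\mu_a-\beta_s,& a\text{ large},\ 1\le s\le n-k,\\ \alpha_s-\mu_a,& a\text{ small},\ 1\le s\le k.\end{cases}
\]
The \emph{gap} of $a$ is the least of these distances, $\Delta_a=D_{a,1}$.

\textbf{Arm groups.} As in~\cite{CLQ17}, put $\eps_j=2^{-j}$, and let $\gbig_j$ and $\gsma_j$ be the sets of large and of small arms with gap in $(\eps_{j+1},\eps_j]$. The sets $\gbig_{\ge j}$ and $\gsma_{\ge j}$ consist of those with gap at most $\eps_j$.

\textbf{Complexity terms.} Define\footnote{In~\cite{CLQ17}, $\htil$ is written with $\ln\ln\Delta_a^{-1}$, which can be negative. Our version differs by $O(H)$ and satisfies $\htil\ge H$. For $\delta\le1/2$ the difference is absorbed by $H\ln\delta^{-1}$.}
\begin{align*}
H&=\sum_a\Delta_a^{-2}, & \hbig&=\sum_{i}|\gbig_i|\max_{j\le i}\eps_j^{-2}\ln|\gsma_{\ge j}|,\\
\htil&=\sum_a\Delta_a^{-2}\ln\ln(8/\Delta_a), & \hsma&=\sum_{i}|\gsma_i|\max_{j\le i}\eps_j^{-2}\ln|\gbig_{\ge j}|.
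\end{align*}
The sums over $i$ range over nonempty groups, and $j\ge1$. All implied constants in this paper are absolute.

\subsubsection{Lower Bound}

An instance is \emph{Gaussian} if its rewards are normal with variance $1$. Following~\cite{CLQ17}, we present the arms to the algorithm in a uniformly random order, and expectations include this order.

\begin{Theorem}[{\cite[Theorem 1.1]{CLQ17}}]\label{thm:lb}
Let $\delta\le1/16$. On any Gaussian instance, the expected number of samples of any $\delta$-correct algorithm is
\[
\Omega\big(H\ln\delta^{-1}+\hbig+\hsma\big).
\]
\end{Theorem}

\subsubsection{Upper Bound}

\begin{Theorem}\label{thm:ub}
For each $\delta\in(0,1)$, some $\delta$-correct algorithm has expected sample complexity
\[
O\big(H\ln\delta^{-1}+\htil+\hbig+\hsma\big)
\]
on all instances.
\end{Theorem}

Theorem 1.2 of~\cite{CLQ17} has, in place of $\hbig$ and $\hsma$, the terms $\htilbig$ and $\htilsma$ obtained by replacing $\max_{j\le i}$ with $\sum_{j\le i}$.\footnote{These are the terms used in the proofs of~\cite{CLQ17}. The statement there has a misprint, which we discuss in Appendix~\ref{app:examples}.} A maximum of nonnegative numbers is at most their sum, so Theorem~\ref{thm:ub} implies that result. The improvement can be by an unbounded factor (Appendix~\ref{app:examples}), and to our knowledge it is new. Table~\ref{tab:ub} lists earlier bounds.

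Theorems~\ref{thm:lb} and~\ref{thm:ub} differ only in the term $\htil$, so near optimality needs no further argument. The following comparison is therefore no longer required. We prove it in Appendix~\ref{app:compare} so that all three theorems of~\cite{CLQ17} are covered.

\begin{Theorem}[{\cite[Theorem 1.3]{CLQ17}}]\label{thm:compare}
The sum $\htilbig+\htilsma$ is $O((\hbig+\hsma)\ln\ln n)$, and it is also $O(H\ln(2k))$.
\end{Theorem}

\begin{table}[t]
\caption{Upper bounds for \bestk{}}\label{tab:ub}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\textbf{Source} & \textbf{Order of the sample complexity}\\\hline
\cite{KTAS12} & $H\ln\delta^{-1}+H\ln H$\\
\cite{CGL16} & $H\ln\delta^{-1}+\htil+H\ln k$\\
\cite{SJR17} & $H\ln\delta^{-1}+\htil+\sum_{a\text{ large}}\Delta_a^{-2}\ln(n-k)+\sum_{a\text{ small}}\Delta_a^{-2}\ln k$\\
\cite{CLQ17} & $H\ln\delta^{-1}+\htil+\htilbig+\htilsma$\\
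Theorem~\ref{thm:ub} & $H\ln\delta^{-1}+\htil+\hbig+\hsma$
\end{tabular}
\end{center}
\end{table}

\subsection{Related Work}

\textbf{Lower bounds.} The term $H\ln\delta^{-1}$ comes from a standard change of measure~\cite{MT04,CLKLC14}. The difficult step is to show that an arm with $s$ competitors within distance $D$ needs $\Omega(D^{-2}\ln s)$ samples, even if the competitors have different means. We know of two earlier proofs. Chen, Li and Qiao embed a Best-$1$-Arm instance, extract $s^{0.1}$ nearly equal competitors by pigeonhole, and reach a symmetric instance through arms that change distribution during the run. Independently, Simchowitz, Jamieson and Recht~\cite{SJR17} proved the bound, in terms of the distances $D_{a,s}$, by a long argument that uses tilted distributions within their simulator framework.

The idea that chance deviations make some competitors look like the better arm comes from~\cite{SJR17}. We implement it by the usual splitting of a measure (see~\cite{Num78}) on a half-space. Our contribution is to observe that what remains is a card game that can be won with probability at most one over the number of cards. No reduction between problems and no information inequality is needed.

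\textbf{Algorithms.} The algorithm of~\cite{CLQ17} makes five subroutine calls in each round. These rest on the PAC algorithm of~\cite{CGL16} and the elimination procedure of~\cite{CL15}, whose analyses are imported. LUCB~\cite{KTAS12} and LUCB++~\cite{SJR17} are much simpler, but their guarantees can exceed the lower bound by a logarithmic factor.

We keep the form of these two algorithms and the midpoint argument of their analysis. We choose the confidence level by a step-up rule in the manner of Benjamini and Hochberg~\cite{BH95}. Jamieson and Jain~\cite{JJ18} used a count of this kind to widen confidence bounds when arms are compared with a known threshold. Measuring the noise of each arm by a single random variable goes back to the analysis of lil'UCB~\cite{JMNB14}. Our last step, the passage to an unconditional expectation, is the parallel simulation of Chen and Li~\cite{CL15}, which~\cite{CLQ17} also uses.

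\textbf{Best-$1$-Arm.} The term $\htil$ cannot simply be deleted from Theorem~\ref{thm:ub}, even for two arms~\cite{Far64}. For $k=1$, the recent proofs of the gap-entropy conjecture~\cite{AKL26,YZZ26} give sharper bounds than ours. We do not pursue such refinements for general $k$.

\section{PRELIMINARIES}

\textbf{Reward streams.} We draw an infinite stream of rewards for each arm in advance. Sampling an arm reveals the next entry of its stream.

\textbf{Symmetry.} Replacing every reward $X$ by $1/2-X$ and complementing the output exchanges large and small arms. Each statement about one side thus has a \emph{mirror image} about the other.

\textbf{Complexity of an arm.} Let $M_a=\max_s D_{a,s}^{-2}\ln s$. The following fact, which is only dyadic rounding, lets us forget the arm groups.

\begin{Fact}\label{fact:M}
$\frac14\sum_aM_a\le\hbig+\hsma\le4\sum_aM_a$.
\end{Fact}

\textbf{Confidence radius.} Let
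\[
R(t,z)=2\sqrt{\frac{z+2\ln\log_2(8t)}{t}}.
\]
Let $Z_a$ be the least $z\ge0$ such that, for all $t\ge1$, the average of the first $t$ rewards of $a$ is within $R(t,z)$ of $\mu_a$. The variables $Z_a$ are independent and obey the usual iterated logarithm bound.

\begin{Fact}\label{fact:lil}
$\Pr[Z_a>z]\le e^{-z}$ for all $z\ge0$. In particular, $\Ex[Z_a]\le1$.
\end{Fact}

Appendix~\ref{app:facts} contains the few lines needed for Facts~\ref{fact:M} and~\ref{fact:lil}.

\textbf{Gaussians on a half-space.} Let $P_\mu$ be the law of $N$ independent normal variables with mean $\mu$ and variance $1$. Let $F_\mu$ be the set of $x\in\mathbb{R}^N$ whose average $\bar x$ is at most $\mu$, so that $P_\mu(F_\mu)=1/2$. The density ratio $dP_{\mu-d}/dP_\mu$ equals $\exp(Nd(\mu-\bar x)-Nd^2/2)$, which gives the following.

\begin{Fact}\label{fact:half}
If $0\le d\le D$, then $P_{\mu-d}(\cdot)\ge e^{-ND^2/2}\,P_\mu(\,\cdot\cap F_\mu)$.
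\end{Fact}

\section{LOWER BOUND}

In this section we fix a Gaussian instance and a $\delta$-correct algorithm $\alg$. We write $\tau_a$ for the number of samples that $\alg$ takes from arm $a$.

\subsection{The Last Card}

\begin{Lemma}[Last Card]\label{lem:card}
Lay $m$ distinct cards face down in uniformly random order. A player turns them over one at a time, and decides from the cards seen so far which position to turn next, or whether to quit. The probability that a given card is the only one never turned is at most $1/m$.
\end{Lemma}

\begin{proof}
Each card turned is uniform among those not yet seen. So the given card survives $m-1$ turns with probability at most $\prod_{r=2}^m(1-1/r)=1/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

The theorem follows arm by arm from the next lemma, which we prove in Section~\ref{sec:decoy}.

\begin{Lemma}\label{lem:key}
Let $a$ be a large arm and $N\ge1$ an integer. Let $\event$ be the event that $\alg$ outputs $\{A_1,\dots,A_k\}$, that $\tau_a\le N$, and that the first $N$ entries of the stream of $a$ have average at most $\mu_a$. Then
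\begin{enumerate}
\item[(i)] $\Pr[\event]\le\delta\exp(N\Delta_a^2/2)$;
\item[(ii)] $\Pr[\event]\le s^{-1}\exp(ND_{a,s}^2/2)$ for $1\le s\le n-k$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Both bounds have the form $q\exp(ND^2/2)$. If $q\le1/16$, the choice $N=\lfloor D^{-2}\ln q^{-1}\rfloor$ gives
\[
\tfrac12-\delta-\Pr[\tau_a>N]\le\Pr[\event]\le\sqrt q\le\tfrac14 .
\]
Hence $\Pr[\tau_a>N]\ge\frac3{16}$ and $\Ex[\tau_a]\ge\frac3{16}D^{-2}\ln q^{-1}$. This applies to (i), and to (ii) when $s\ge16$. For $s<16$ we have $D_{a,s}^{-2}\ln s\le\Delta_a^{-2}\ln\delta^{-1}$ anyway. Therefore
\[
\Ex[\tau_a]\ge\tfrac3{16}\max\big(\Delta_a^{-2}\ln\delta^{-1},\,M_a\big).
\]
By symmetry this also holds for small arms. Sum over $a$ and apply Fact~\ref{fact:M}.
\end{proof}

\subsection{Reduction to the Card Game}\label{sec:decoy}

Call the first $N$ entries of a stream its \emph{head}, and the rest its \emph{tail}. Write $F=F_{\mu_a}$. Part (i) is standard; we treat the tie in it as in~\cite{AKL26,YZZ26}.

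\begin{proof}[Proof of Lemma~\ref{lem:key}(i)]
Lower the mean of $a$ to $\beta_1$, and write $\Pr'$ for the resulting law. The event $\event$ does not depend on the tail of $a$, so Fact~\ref{fact:half} gives $\Pr'[\event]\ge\exp(-N\Delta_a^2/2)\Pr[\event]$. It remains to see that $\Pr'[\event]\le\delta$. If we also raise the mean of $B_1$ by a small $\eta>0$, we get a valid instance in which $a$ is small. There, $\alg$ outputs $\{A_1,\dots,A_k\}$ within $t$ samples with probability at most $\delta$. For fixed $t$ this probability is continuous in $\eta$. Let $\eta\to0$ and then $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}(ii)]
\textbf{Step 1: Choose decoys.} Let $\nu=P_{\mu_a}(\,\cdot\mid F)$ and $p=\frac12\exp(-ND_{a,s}^2/2)$. By Fact~\ref{fact:half}, $P_{\beta_j}\ge p\nu$ for all $j\le s$. We may therefore generate the heads of $B_1,\dots,B_s$ as follows. Independently for each $j\le s$, with probability $p$ call $B_j$ a \emph{decoy} and draw its head from $\nu$. Otherwise draw its head from $(P_{\beta_j}-p\nu)/(1-p)$. Let $K$ consist of $a$ and the decoys.

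\textbf{Step 2: Deal the cards.} Condition on $K$ and on the head of $a$ lying in $F$. Let $V$ be the set of input positions occupied by $K$, and let the bijection $\sigma\colon V\to K$ record which arm is where. Whatever $\sigma$ is, the heads found at the positions in $V$ are i.i.d.\ with law $\nu$ and are independent of the tails. So $\sigma$ is still uniform after we further condition on
\begin{itemize}
\item the set $V$ and the head at each \emph{position} in $V$;
\item the tail of each \emph{arm} in $K$;
\item the positions and streams of all other arms, and the coins of $\alg$.
\end{itemize}
Regard $\sigma(v)$ as a card lying face down at position $v$.

\textbf{Step 3: Play.} A player who knows the data we conditioned on can carry out the run of $\alg$, turning over the card at $v$ only when $\alg$ asks for an $(N+1)$-th sample from $v$. If $\alg$ stops, the player goes on to turn over the remaining cards at positions outside its output. On $\event$ we have $\tau_a\le N$, and $a$ is the only member of $K$ in the output. So $a$ is the only card never turned. By Lemma~\ref{lem:card}, the conditional probability of $\event$ is at most $1/|K|$.

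The head of $a$ lies in $F$ with probability $1/2$, independently of $K$. Using $\frac1{j+1}\binom sj=\frac1{s+1}\binom{s+1}{j+1}$, we conclude that
\[
\Pr[\event]\le\frac12\sum_{j=0}^s\binom sj\frac{p^j(1-p)^{s-j}}{j+1}\le\frac1{2(s+1)p}=\frac{\exp(ND_{a,s}^2/2)}{s+1}.\qedhere
\]
\end{proof}

\section{UPPER BOUND}

\subsection{Building Blocks}

The algorithm uses only confidence bounds. Let $t_a$ be the current number of samples from arm $a$, and $\hat\mu_a$ their average. The bounds of \emph{level} $j=0,1,2,\dots$ are
\[
U_a(j)=\hat\mu_a+R(t_a,z_j),\qquad L_a(j)=\hat\mu_a-R(t_a,z_j),\qquad\text{where } z_j=\ln\frac{20(j+1)^2}{\delta}.
\]
They widen as $j$ grows. If $Z_a\le z_j$, then $L_a(j)\le\mu_a\le U_a(j)$ at all times.

\subsection{Algorithm}

\begin{algorithm}[ht]
\caption{\algo{}}
\KwIn{The arms, the number $k$, and the confidence $\delta$.}
Sample each arm once\;
\For{\upshape round $r=1,2,\dots$}{
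 $S\leftarrow$ the $k$ arms with the highest $\hat\mu_a$\;
 For $j\ge0$, let $x_j=\max_{b\notin S}U_b(j)$ and $W_j=\{a\in S: L_a(0)\le x_j\}$\;
 For $j\ge0$, let $x'_j=\min_{a\in S}L_a(j)$ and $W'_j=\{b\notin S: U_b(0)\ge x'_j\}$\;
 $i\leftarrow\max\{j:|W_j|\ge j\}$;\quad $W\leftarrow W_i$;\quad $u\leftarrow$ an arm outside $S$ attaining $x_i$\;
 $i'\leftarrow\max\{j:|W'_j|\ge j\}$;\quad $W'\leftarrow W'_{i'}$;\quad $u'\leftarrow$ an arm in $S$ attaining $x'_{i'}$\;
 \lIf{$W=W'=\emptyset$}{\Return $S$}
 Sample $u$, $u'$, and one uniformly random arm from each of $W$, $W'$ that is nonempty\;
}
\end{algorithm}

Ties are broken by any fixed rule. The levels $i$ and $i'$ exist because $j=0$ always qualifies, and clearly $i\le|W|\le k$.

The motivation is as follows. A union bound lets us trust an arm of rank $\rho$ at a level proportional to $\rho$, but the ranks are unknown. However, if a large arm of rank $\rho$ is missing from $S$, then its upper bound should overlap the intervals of about $\rho$ arms of $S$. So we take the highest level that is supported by as many overlaps.

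\subsection{Observations}

\textbf{The good event.} Let $\good$ be the event that the following hold on each of the two sides.
\begin{enumerate}
\item[(G1)] For every $\rho$, the arm $a$ of rank $\rho$ has $Z_a\le z_{\lfloor\rho/4\rfloor}$.
\item[(G2)] For every $j\ge1$ such that the side has at least $4j$ arms, at least $2j$ of the arms $a$ of ranks $1,\dots,4j$ have $Z_a\le z_0$.
\end{enumerate}
This event depends only on the reward streams.

\begin{Observation}\label{obs:good}
$\Pr[\good]\ge1-\delta$.
\end{Observation}

\begin{proof}
By Fact~\ref{fact:lil}, (G1) fails on a given side with probability at most $\sum_{j\ge0}4e^{-z_j}=\pi^2\delta/30<\delta/3$. By independence, (G2) fails there with probability at most $\sum_{j\ge1}2^{4j}(\delta/20)^{2j}\le\delta/24$.
\end{proof}

\textbf{Missing arms.} The next observation is the reason for the choice of $i$.

\begin{Observation}\label{obs:missing}
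Assume $\good$. In any round, if $1\le s\le\min(i+1,k)$ and $x_i<\alpha_s$, then $A_s,\dots,A_k\in S$.
\end{Observation}

\begin{proof}
Suppose not. Take the least $\rho\ge s$ with $A_\rho\notin S$, and put $j=\lfloor\rho/4\rfloor$. By (G1),
\[
x_j\ge U_{A_\rho}(j)\ge\alpha_\rho\ge\alpha_s>x_i.
\]
Hence $j\ge i+1\ge s$. By (G2), at least $2j$ arms $a$ among $A_1,\dots,A_{4j}$ satisfy $L_a(0)\le\mu_a\le\alpha_\rho\le x_j$. By the choice of $\rho$, all of them lie in $S$, except possibly $A_1,\dots,A_{s-1}$ and $A_\rho$. So $|W_j|\ge2j-s\ge j$, contrary to the maximality of $i$.
\end{proof}

\textbf{Settled arms.} Call arm $a$ \emph{settled} in a round if, at the start of that round,
\[
R(t_a,Z_a)+R(t_a,z_{2s})<D_{a,s}/2\qquad\text{for every } s.
\]
This notion is used only in the analysis. Since $|\hat\mu_a-\mu_a|\le R(t_a,Z_a)$, a settled small arm $b$ and a settled large arm $a$ satisfy, for all $s$ in the respective ranges,
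\begin{equation}\label{eq:settled}
U_b(2s)<\frac{\mu_b+\alpha_s}2,\qquad L_a(2s)>\frac{\mu_a+\beta_s}2.
\end{equation}

\begin{Observation}\label{obs:half}
Assume $\good$, and suppose that $u$ is small and settled. Then at most $|W|/2$ arms of $W$ are settled. If moreover $W=\emptyset$, then $S$ is the set of large arms.
\end{Observation}

\begin{proof}
Put $s=\lfloor i/2\rfloor+1$, so that $s\le\min(i+1,k)$ and $i\le2s$. By~\eqref{eq:settled},
\[
x_i=U_u(i)\le U_u(2s)<\frac{\beta_1+\alpha_s}2<\alpha_s .
\]
Observation~\ref{obs:missing} shows that $S$ consists of $A_s,\dots,A_k$ and $s-1$ other arms. By~\eqref{eq:settled} again, a settled arm $a$ among $A_s,\dots,A_k$ has $L_a(0)\ge L_a(2)>(\alpha_s+\beta_1)/2>x_i$, so it is not in $W$. Thus $W$ has at most $s-1\le i/2\le|W|/2$ settled arms. If $W=\emptyset$, then $s=1$ and $S=\{A_1,\dots,A_k\}$.
\end{proof}

\subsection{Correctness}

\begin{Lemma}\label{lem:correct}
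On $\good$, \algo{} can only return the set of large arms.
\end{Lemma}

\begin{proof}
When it returns, $i=i'=0$, and $W_0=\emptyset$ says that $x_0<x'_0$. As $\beta_1<\alpha_1$, we have $x_0<\alpha_1$ or $x'_0>\beta_1$. Apply Observation~\ref{obs:missing} or its mirror image with $s=1$.
\end{proof}

\subsection{Sample Complexity}

Let $T=H\ln\delta^{-1}+\htil+\sum_aM_a$, and let $\tau$ be the number of samples taken by \algo{}.

\begin{Lemma}\label{lem:sample}
$\Ex[\tau\mathbf 1_{\good}]=O(T)$.
\end{Lemma}

\begin{proof}
Fix reward streams for which $\good$ holds. Only the choices from $W$ and $W'$ are now random.

\textbf{Each round makes progress.} We claim that, given the past, a round that does not return samples an unsettled arm with probability at least $1/2$. We may assume that $u$ and $u'$ are settled. By~\eqref{eq:settled} with $s=1$, settled large arms have empirical means above $(\alpha_1+\beta_1)/2$, and settled small arms have empirical means below it. Since $\hat\mu_u\le\hat\mu_{u'}$, either $u$ is small or $u'$ is large. By symmetry, suppose that $u$ is small. If $W\ne\emptyset$, the claim follows from Observation~\ref{obs:half}. If $W=\emptyset$, then $W'\ne\emptyset$, and the same observation shows that $u'\in S$ is large. The claim then follows from its mirror image.

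\textbf{Each arm settles quickly.} Arm $a$ is settled if both radii in the definition are below $D_{a,s}/4$ for every $s$. Since $z_{2s}\le\ln(180/\delta)+2\ln s$ and $D_{a,s}\ge\Delta_a$, it suffices that
\[
t_a>64\Delta_a^{-2}\big(Z_a+\ln(180/\delta)\big)+128M_a+128\Delta_a^{-2}\ln\log_2(8t_a).
\]
The last term is at most $t_a/2$ once $t_a$ exceeds a large constant times $\Delta_a^{-2}\ln\ln(8/\Delta_a)$. So $a$ is settled whenever $t_a\ge N_a$, where, for an absolute constant $C$,
\[
N_a=C\Big(\Delta_a^{-2}\big(Z_a+\ln\delta^{-1}+\ln\ln(8/\Delta_a)\big)+M_a\Big).
\]

\textbf{Count the samples.} At most $\sum_aN_a$ rounds sample an unsettled arm. By the claim, the expected number of rounds that do not return is at most $2\sum_aN_a$. Each of them takes at most four samples. We average over the streams and use $\Ex[Z_a]\le1$ and $n\le H\le\htil$ to get
\[
\Ex[\tau\mathbf 1_\good]\le n+8\sum_a\Ex[N_a]=O(T).\qedhere
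\]
\end{proof}

It remains to control the cost when $\good$ fails. We use the parallel simulation of~\cite{CL15} and include the argument.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Run independent copies $m=1,2,\dots$ of \algo{}, where copy $m$ has confidence $\delta/4^m$ and draws its own samples. At time $t=1,2,\dots$, each copy $m$ with $2^m\mid t$ takes one sample. Thus at most $t$ samples are taken by time $t$. Output the first answer returned.

Let $\good_m$ and $\tau^{(m)}$ be the good event and the cost of copy $m$ when run on its own. By Observation~\ref{obs:good}, almost surely some $\good_m$ holds. If $m$ is the first such index, the total cost is at most $2^m\tau^{(m)}$. By independence and Lemma~\ref{lem:sample}, the expected cost is at most
\[
\sum_{m\ge1}2^m\,\Ex\big[\tau^{(m)}\mathbf 1_{\good_m}\big]\prod_{l<m}\big(1-\Pr[\good_l]\big)\le\sum_{m\ge1}2^m\cdot O(mT)\cdot4^{-(m-1)}=O(T).
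\]
By Fact~\ref{fact:M}, this is the stated bound. In particular, the procedure stops almost surely. By Lemma~\ref{lem:correct}, its answer is correct unless some $\good_m$ fails, which has probability at most $\sum_m\delta/4^m<\delta$.
\end{proof}

\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:examples} gives the two examples mentioned in the introduction. Appendix~\ref{app:facts} proves Facts~\ref{fact:M} and~\ref{fact:lil}, and is the only part needed for Theorems~\ref{thm:lb} and~\ref{thm:ub}. Appendix~\ref{app:compare} proves Theorem~\ref{thm:compare}.

\section{Specific \bestk{} Instances}\label{app:examples}

\textbf{An unbounded improvement.} Fix $\delta$ and let $m\ge2$. For $j=1,\dots,m$, take $2^{4^{m-j}}$ small arms of mean $1/2-\eps_j$. Let $n'$ be their total number, and add $k=(n')^2$ large arms of mean $1/2$. Then $m=\Theta(\ln\ln n)$, every large arm lies in $\gbig_m$, and $\eps_j^{-2}\ln|\gsma_{\ge j}|=\Theta(4^m)$ for all $j\le m$. It follows that $H=\Theta(k4^m)$ and
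\[
\htil=\Theta(H\ln m),\qquad\hbig=\Theta(H),\qquad\hsma\le n'4^m\ln k=O(H),\qquad\htilbig=\Theta(Hm).
\]
So Theorem~\ref{thm:ub} gives $O(H\ln m)$, whereas the bound of~\cite{CLQ17} has order $Hm$.

\textbf{The misprint.} The statement of Theorem 1.2 in the arXiv version of~\cite{CLQ17} has $\gsma_j$ and $\gbig_j$ inside the logarithms, while its proofs have $\gsma_{\ge j}$ and $\gbig_{\ge j}$. The latter must be intended. Take $m^2$ arms of mean $1/2$, one of mean $1/4$, and $m$ of mean $0$, with $k=m^2+1$. If empty groups contribute zero, the printed bound is $O(m^2)$ for fixed $\delta$. This would contradict Theorem~\ref{thm:lb}, since $\hbig\ge4m^2\ln m$.

\section{Missing Proofs in Section 2}\label{app:facts}

\begin{proof}[Proof of Fact~\ref{fact:M}]
Let $a\in\gbig_i$. For every $s$ we have
\[
\max(\Delta_a,\Delta_{B_s})\le D_{a,s}\le\Delta_a+\Delta_{B_s}.
\]
Given $j\le i$, put $s=|\gsma_{\ge j}|$, which is positive because $\Delta_{B_1}\le\Delta_a$. Then $D_{a,s}\le2\eps_j$, so $\eps_j^{-2}\ln|\gsma_{\ge j}|\le4M_a$. Conversely, given $s$, choose $j$ with $\max(\Delta_a,\Delta_{B_s})\in(\eps_{j+1},\eps_j]$. Then $j\le i$, $s\le|\gsma_{\ge j}|$ and $D_{a,s}>\eps_j/2$, so $D_{a,s}^{-2}\ln s\le4\eps_j^{-2}\ln|\gsma_{\ge j}|$. Thus $M_a$ is within a factor $4$ of the contribution of $a$ to $\hbig$. Small arms are symmetric.
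\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:lil}]
Let $Y_t$ be the sum of the first $t$ rewards of $a$, minus $t\mu_a$. The maximal inequality for sums of independent centered $1$-sub-Gaussian variables (Doob's inequality applied to $e^{\theta Y_t}$) states that
\[
\Pr\Big[\max_{t\le m}|Y_t|\ge\lambda\Big]\le2e^{-\lambda^2/(2m)}\qquad(\lambda>0).
\]
For $2^q\le t<2^{q+1}$ we have $(tR(t,z))^2\ge2^{q+2}(z+2\ln(q+3))$. Taking $m=2^{q+1}$ and summing over $q\ge0$ gives
\[
\Pr[Z_a>z]\le\sum_{q\ge0}\frac{2e^{-z}}{(q+3)^2}\le e^{-z}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

\begin{proof}
Write $\ell_j=|\gbig_{\ge j}|$ and $s_j=|\gsma_{\ge j}|$. Only indices with $\eps_j\ge\alpha_1-\beta_1$ occur, and for these $\ell_j,s_j\ge1$. If $n=2$, then $\htilbig=\htilsma=0$, so let $n\ge3$.

\textbf{First bound.} Fix $i$ and compare the sum of the terms $4^j\ln s_j$, $j\le i$, with their maximum. Let $h$ be the last index whose term is nonzero; if there is none, there is nothing to prove. The maximum is at least $4^h\ln2$. Put $w=\lceil\log_4\ln n\rceil$. The terms with $j\le h-w$ sum to at most $\frac43\cdot4^{h-w}\ln n\le\frac43\cdot4^h$, and at most $w$ other terms are nonzero. So the sum is at most $w+2$ times the maximum. Hence $\htilbig\le(w+2)\hbig$, and by symmetry $\htilsma\le(w+2)\hsma$.

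\textbf{Second bound.} We have $\ell_j\le k$ and $\ell_j\ln s_j=\ell_j\ln\ell_j+\ell_j\ln(s_j/\ell_j)\le\ell_j\ln k+s_j$. Exchanging the order of summation,
\[
\htilbig+\htilsma=\sum_j4^j(\ell_j\ln s_j+s_j\ln\ell_j)\le(1+\ln k)\sum_j4^j(\ell_j+s_j).
\]
Arm $a$ contributes $\sum_{j:\,\eps_j\ge\Delta_a}4^j\le\frac43\Delta_a^{-2}$ to the last sum, which is therefore at most $\frac43H$.
\end{proof}

\end{document}
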